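# Optical Line Systems with Short Routes and Few Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Anshelevich and Zhang, the links of an optical network are partitioned into paths called *line systems*, and a demand pays for each line system that it rides. It pays nothing for distance. We ask how many line systems a demand must ride if its route is also required to be short. We consider connected undirected networks with $n$ nodes and links of unit length.

If routes must be shortest paths, the worst-case answer is $\Theta(\sqrt n)$. A small allowance changes the answer exponentially. For $0<\varepsilon\le 1/2$, every network has a single partition in which every pair of nodes has a route of stretch at most $1+\varepsilon$ that rides $(\varepsilon^{-1}\log n)^{O(\log(1/\varepsilon))}$ line systems. This is polylogarithmic for every fixed $\varepsilon$, and the partition can be found in randomized polynomial time. The bound extends to positive integer lengths if $n$ is replaced by the total length of the links.

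For $1/\log n\le\varepsilon\le 1/(\log\log n)^2$ our bound is optimal up to the constant in the exponent, even on networks of node degree at most 3.

## 1 Introduction

A signal in a line-based optical network stays in the optical domain while it follows one line system. Each change of line system requires an O-E-O (*optical-electrical-optical*) conversion. Anshelevich and Zhang [2] introduced the problem of choosing line systems and routes so as to minimize these conversions. They showed that every network has a design in which no demand needs more than $2\log n$ transparent sections.

That design sends all traffic along one spanning tree. On a ring, it therefore sends the traffic between some two neighbors all the way around. The cost measure does not notice this, but a carrier would, since propagation delay grows with the length of the route. It is natural to ask whether the detours are necessary:

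*Can the links of every network be partitioned into line systems so that every pair of nodes has a route that is nearly shortest and also has few conversions?*

The difficulty is that a link belongs to only one line system. If two routes merge on a link and then separate, at least one of them is converted there. A line system laid for long-distance traffic is thus an obstacle to every route that crosses it, and traffic at all distance scales competes for the same links. We show that the answer is nevertheless yes.

**Our Model.** The network is a connected simple undirected graph $G=(V,E)$ with $n$ nodes. Links have unit length unless stated otherwise. We write $d(x,y)$ for distance and $B(x,r)$ for the closed ball of radius $r$ around $x$. Logarithms are to base 2.

A *design* partitions $E$ into line systems. The line systems that we construct are simple paths, so they are proper in the sense of [2]. Our lower bounds also hold for improper line systems. A *route* is a simple path. It has a *conversion* at an interior node if its two links at that node are not consecutive on a line system. The conversions cut the route into *transparent sections*. The *stretch* of a route from $x$ to $y$ is its length divided by $d(x,y)$.

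Let $h(n,\varepsilon)$ be the least $h$ such that every network with at most $n$ nodes has a design in which every pair has a route of stretch at most $1+\varepsilon$ with at most $h$ transparent sections. Balanced binary trees show that $h(n,\varepsilon)=\Omega(\log n)$ however large $\varepsilon$ is [2].

**Our Results.** The proofs that do not concern the main algorithm are mostly in the Appendix.

- In Section 2 we show how to turn a sparse family of overlapping paths into line systems. We also settle the case of shortest routes: $h(n,0)=\Theta(\sqrt n)$.
- In Section 3 we prove our main result,
$$h(n,\varepsilon)\le(\varepsilon^{-1}\log n)^{O(\log(1/\varepsilon))}\qquad\text{for }0<\varepsilon\le 1/2 .$$
The design does not depend on the demands. For fixed $\varepsilon$ it gives a polylogarithmic approximation for the problem of [2] with stretch limited to $1+\varepsilon$, even against an optimum whose routes are unrestricted.
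- In Section 3.5 we give a lower bound. It shows that $h(n,\varepsilon)=(\log n)^{\Theta(\log(1/\varepsilon))}$ for $1/\log n\le\varepsilon\le1/(\log\log n)^2$.

**Related Work.** The approximability of line system design was studied further by McGregor and Shepherd [13]. We know of no earlier result that bounds both the stretch and the number of conversions in general networks. Virtual path layouts trade hop count against link load [10, 12], but virtual paths may overlap.

The closest notion in graph algorithms is the *hopset* [7], a set of artificial links that gives every pair a nearly shortest path with few hops. Elkin and Neiman [8] and Huang and Pettie [11] construct hopsets of linear size with stretch $1+\varepsilon$ and $O(k/\varepsilon)^{k}$ hops, where $k=\log\log n+O(1)$. The paths represented by hopset links may cross each other any number of times, so a hopset does not by itself give a design.

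We borrow several ideas. Connecting two clusters by one representative path, and measuring progress by the logarithm of the number of nearby clusters, come from work on spanners and hopsets [7, 9, 15]. Our rule for accepting a representative resembles path buying [4]. Lemma 2 rests on the partition hierarchy of Busch et al. [5]. Its proof builds trees from the hierarchy in the spirit of [6] and uses heavy paths [14]. The lower bound of Section 3.5 adapts the recursive construction of Abboud, Bodwin and Pettie [1].

## 2 Designing Line Systems from Overlapping Paths

We break ties among shortest paths by an infinitesimal perturbation of the link lengths. This gives each pair of nodes a *canonical* shortest path. Subpaths of canonical paths are canonical, so two canonical paths that meet do so in a single subpath.

### 2.1 Tracks

A *layer* of *width* $\rho$ and *density* $\delta$ is a set of canonical paths, called *tracks*, such that each track has length at most $\rho$ and each ball of radius $\rho$ meets at most $\delta$ tracks. A *layout* is a collection of layers, and its *load* is the sum of their densities. A walk has $m$ *legs* if it is a concatenation of $m$ pieces, each of which is a track or a single link.

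To obtain a design from a layout, we scan the tracks in order of non-increasing width. Each track takes those of its links that are not yet taken, and the maximal subpaths formed by these links become line systems. Every remaining link is a line system by itself. We call this algorithm WIDE FIRST.

**Lemma 1.** *Suppose that a layout has load $\Lambda$, and that $x$ and $y$ are joined by a walk of length $L$ with $m$ legs. In the design produced by* WIDE FIRST*, they have a route of length at most $L$ with at most $(2\Lambda+1)m$ transparent sections.*

*Proof.* A track $Q$ of width $\rho$ lies in a ball of radius $\rho'$ for every $\rho'\ge\rho$. Hence it meets at most $\Lambda$ earlier tracks, each in a subpath. The ends of these subpaths cut $Q$ into at most $2\Lambda+1$ pieces. All links of one piece are taken by the same track, so the piece lies in one line system.

The walk is therefore a concatenation of at most $(2\Lambda+1)m$ subpaths of line systems. If it repeats a node, we delete the part between the two visits. The visits lie in different subpaths, so the number of subpaths does not increase. We repeat until the walk is simple. □

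### 2.2 Shortest Routes

When no detour is allowed, crossings can force many conversions.

**Theorem 1.** *Every network has a design in which every pair has a shortest route with at most $3\sqrt n+1$ transparent sections. Conversely, there are networks of node degree at most 3, and demands on them, for which shortest routes have $\Omega(\sqrt n)$ transparent sections on average in every design.*

### 2.3 Routes of Polylogarithmic Stretch

Our main algorithm leaves a small fraction of each route unfinished. For that fraction we can afford the following cruder layout.

**Lemma 2.** *For some $\lambda=(\log n)^{O(1)}$, every network with $n\ge4$ has a layout of load at most $\lambda$ in which every pair $x,y$ is joined by a walk of length at most $\lambda\,d(x,y)$ with at most $\lambda$ legs. The layout and the walks can be found in polynomial time with high probability.*

## 3 Nearly Shortest Routes

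We start with a shortest path for every pair and modify all these paths together, from large distance scales to small ones. At each scale we cut the paths into segments and group the segments whose ends are close. Suppose that the ends fall into $2^a$ groups in each ball. Then $2^{2a}$ representative segments per ball, which we call models, can serve all the segments.

If a model has a substantial part far from the earlier models, we lay that part as tracks. The segments in its group make a small detour to use it. Otherwise the segment makes no detour. In that case most of its nodes are close to a set of only $2^{O(a)}$ landmarks. This number is shared among many smaller scales, so on average the parameter $a$ is much smaller at those scales.

The parameter starts at about $\log n$, which is why $O(\log\log n)$ scales suffice for fixed $\varepsilon$. Every detour is paid for by a part of the route that becomes final, which is why the errors of different scales do not add up.

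Throughout this section $n\ge4$ and $0<\varepsilon\le1/2$. We use the following parameters, with no attempt to optimize the constants. Let $w=1000$ and $b=\lceil c/\varepsilon\rceil$, where $c$ is a sufficiently large absolute constant. Set
$$r_j=b^j,\qquad \rho_j=r_{j-w-3},\qquad M=(\lceil\log n\rceil+1)^2,$$
$$a_0=\lceil\log(3Mb^{2w^2})\rceil,\qquad a_1=w^2(a_0+1),\qquad A=a_0+\lceil\log n\rceil,$$
$$T=2w^2\lceil\log(144\,wbA\lambda/\varepsilon)\rceil .$$
Each of $a_0$, $a_1$ and $T$ is $O(\log\log n+\log b)$.

### 3.1 Scores

The algorithm runs in rounds $j=\lceil\log_b n\rceil,\dots,2w^2$, in decreasing order. It maintains a list of *landmark sets* $N\subseteq V$, which initially holds only $V$. Each round adds at most one set for each integer in $[a_0,A]$, so the list never has more than $M$ sets. For $j\ge2$ let
$$g^N_j(x)=\log\frac{|N\cap B(x,r_{j+1})|}{|N\cap B(x,r_{j-2})|},$$
which is $\infty$ if the denominator is zero. The *score* of node $x$ in round $j$ is
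$$a_j(x)=a_0+\min_N\,\lceil g_j^N(x)\rceil ,$$
where $N$ ranges over $V$ and the sets created in rounds $i>j$. Scores are integers in $[a_0,A]$.

**Lemma 3.** *For each $j$ and $a$, the nodes with $a_j(x)\le a$ can be partitioned into* cells *of diameter at most $4r_{j-2}$ so that every ball of radius $3r_j$ meets at most $2^a$ cells.*

*Proof.* Among these nodes choose a maximal set of centers with pairwise distances greater than $2r_{j-2}$. Assign each node to a center within distance $2r_{j-2}$. The cells that meet $B(v,3r_j)$ have their centers in $B(v,4r_j)$.

Consider those centers in $B(v,4r_j)$ whose score is attained by one particular set $N$. Let $y^*$ be one that minimizes $|N\cap B(y,r_{j-2})|$. The balls $B(y,r_{j-2})$ around these centers are disjoint and lie in $B(y^*,r_{j+1})$. Hence there are at most $2^{g^N_j(y^*)}\le2^{a-a_0}$ such centers. There are at most $M\le 2^{a_0}$ choices of $N$. □

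### 3.2 The Algorithm

Consider a pair at distance $D$, and let $j_0$ be the least integer with $D\le r_{j_0}$. If $j_0<T+2w^2$, the pair uses a shortest path, with each link as a leg. Otherwise it takes part in rounds $j_0,j_0-1,\dots,j_1$, where $j_1=j_0-T$.

The pair maintains a walk between its two nodes. This walk is a concatenation of *settled blocks*, which never change again, and *strands*, each of which has at least one link. A *position* is an occurrence of a node on a strand. A strand is either *active* or asleep until a specified round. Each end of a strand carries an integer *tag* in $[a_0,A]$. We maintain the following invariant.

> In every round $j$ in which a strand is active, the tag of each of its ends $x$ is at least $a_j(x)$.

Initially the walk is a shortest path. It forms one strand, active in round $j_0$, with both tags equal to $A$. Round $j$ has three steps, performed for all participating pairs together. We call the algorithm JUMP OR STAY.

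**Step 1: anchors.** Divide the positions of each active strand into *windows* of $r_j$ consecutive positions, leaving fewer than $r_j$ over at the end. The *anchors* of the strand are its two ends and, in each window, one position that minimizes $a_j$. The score of an anchor is its tag if it is an end, and is $a_j$ otherwise.

The anchors cut the strand into *segments*, each with at most $2r_j$ positions. The score $a(\sigma)$ of a segment $\sigma$ is the larger of the scores of its two anchors.

**Step 2: models.** Treat each score $a$ separately. By the invariant, the ends of all segments of score $a$ lie in the cells given by Lemma 3 for $j$ and $a$. Two such segments are *parallel* if their first nodes share a cell and their last nodes share a cell.

Scan the segments of score $a$ in order of non-decreasing length, keeping a list of *models* that is initially empty. Handle each segment $\sigma$ as follows.

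- If some model is parallel to $\sigma$, then $\sigma$ *jumps* to that model.
- Otherwise, call a position of $\sigma$ *crowded* if $a>a_1$ and the position is within distance $4\rho_j$ of a model on the current list. Call it *free* otherwise. If at least $r_{j-1}/10$ positions are free, then $\sigma$ becomes a model and jumps to itself. If not, $\sigma$ *stays*.

Cut each model into *blocks* of $\rho_j$ links, the last possibly shorter. A block is *settled* if it contains a position that was free when the model was created. The canonical paths between the ends of the settled blocks are the tracks of a new layer of width $\rho_j$.

Finally, create a landmark set $N_{j,a}$. It consists of every $r_{j-2w^2}$-th node of each model, starting with the first, together with the last node of each model. In particular it contains the ends of all blocks.

**Step 3: update.** A segment that jumps is replaced by its model, with a *connector* at each end. The connectors are shortest paths joining the ends of the segment to the ends of the model. Each has length at most $4r_{j-2}$.

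The settled blocks of the model become settled blocks of the walk. Every other block becomes a sleeping strand, whose wake-up round is specified in Lemma 4(d). Removing the inserted models cuts the old strand into pieces made of staying segments and connectors. The pieces with at least one link are the *continuing* strands, and they are active in round $j-1$.

Old ends keep their tags. A new end produced by a jump of score $a$ lies in $N_{j,a}$ and receives the tag $\min(4a,A)$.

After round $j_1$, the pair replaces each settled block by its track. It replaces each remaining strand by the walk of Lemma 2 between the same ends. We then apply WIDE FIRST to all the layers, including those of Lemma 2.

### 3.3 Load and Length

**Lemma 4.** *Consider the models of score $a$ in round $i$, and let $N=N_{i,a}$.*

*(a) Every ball of radius $r_i$ meets at most $2^{2a}$ models and contains at most $2^{3a}$ nodes of $N$.*

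*(b) If $2\le j<i$ and $d(x,N)\le r_{j-2}$, then $a_t(x)\le4a$ for $j\le t<i$, and $\sum_{t=j}^{i-1}g^N_t(x)\le9a$.*

*(c) If $x$ is a crowded position of a staying segment of score $a$, then $a_{i-1}(x)\le4a$ and $\sum_{t=i-w}^{i-1}a_t(x)\le10a$.*

*(d) For each model that has unsettled blocks, we can choose during round $i$ a wake-up round $j$ with $i-w^2-4\le j\le i-w-4$ such that*
$$\sum_z\ \sum_{t=j-w+1}^{j}a_t(z)\le 40\,a\,r_i/w ,$$
*where $z$ ranges over the positions of these blocks.*

*Proof.* (a) A model that meets $B(v,r_i)$ has both ends in $B(v,3r_i)$, and no two models are parallel. So Lemma 3 gives the first bound. Each model contributes at most $2b^{2w^2}+1\le2^{a}$ landmarks, which gives the second.

(b) For $j-2\le t\le i$, the function $f(t)=\log|N\cap B(x,r_t)|$ is non-decreasing with values in $[0,3a]$. We have $g^N_t(x)=f(t+1)-f(t-2)$. Each term is at most $3a$, so $a_t(x)\le a_0+3a\le4a$. The sum telescopes to at most $9a$.

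(c) We have $d(x,N)\le5\rho_i\le r_{i-w-2}$, so (b) applies with $j=i-w$. Since $a>a_1$, the sum of the scores is at most $9a+w(a_0+1)\le10a$.

(d) Unsettled blocks exist only if $a>a_1$. Together they have at most $4r_i$ positions, each within distance $r_{i-2w^2}$ of $N$. Divide the $w^2$ rounds from $i-w-4$ down to $i-w-3-w^2$ into $w$ runs of $w$ consecutive rounds. By (b), the sum of $g^N_t(z)$ over all these rounds and positions is at most $36ar_i$.

Choose a run that contributes at most $36ar_i/w$, and let $j$ be its first round. This choice depends only on $N$ and the model. Passing from $g^N_t$ to $a_t$ adds at most $4r_i\,w(a_0+1)\le4ar_i/w$. □

Part (b), applied to $x\in N$, shows that the new tags satisfy the invariant in all later rounds.

**Lemma 5.** *Each layer created in Step 2 has density at most $2^{2a_1}\cdot2b^{w+3}$. After round $j_1$, the walk of a pair at distance $D$ has length at most $(1+\varepsilon/2)D$.*

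*Proof.* A model of round $i$ has at most $2b^{w+3}$ blocks. A block and its track form a closed walk of length at most $2\rho_i$. Hence every node of the track is within $\rho_i$ of every node of the block.

If $a\le a_1$, the density bound follows from Lemma 4(a). Suppose that $a>a_1$ and that a ball of radius $\rho_i$ meets tracks of two different models. Then a free position of the later model is within $4\rho_i$ of the earlier model, which is impossible. So the ball meets the tracks of only one model.

By the scanning order, a model is no longer than any segment that jumps to it. A jump in round $j$ therefore lengthens the walk by at most $8r_{j-2}$. It also creates settled blocks of total length at least $r_{j-1}/20$, because a block with $m$ links has at most $2m$ positions. The settled blocks remain part of the walk. Thus the final length $L$ satisfies $L\le D+(160/b)L$, and the claim follows from $b\ge480/\varepsilon$. □

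### 3.4 The Number of Rounds

We now show that the strands shrink geometrically. Fix a pair, and for $j_1\le j\le j_0$ define
$$\Phi_j=r_j\cdot(\text{sum of the scores of its anchors in round }j).$$
An anchor belongs to at most two segments, so the segments of the pair in round $j$ satisfy
$$\sum_\sigma r_j\,a(\sigma)\le2\Phi_j. \tag{1}$$

Consider a position on a continuing strand produced by round $i$. We say that it is *crowded in round $i$* if it is a crowded position of a staying segment. Otherwise it is *fresh in round $i$*. A fresh position is a free position of a staying segment or lies on a connector of a jumping segment, and we hold that segment responsible for it. Each segment is responsible for at most $r_{i-1}/10$ fresh positions, since two connectors have at most $10r_{i-2}$ positions.

The *origin* $o(z)$ of a position $z$ on a continuing strand is a position on the old strand. It is $z$ itself if $z$ was on that strand, and otherwise the anchor at which the connector of $z$ is attached. The map $o$ does not increase distances along the strand. The origin of a fresh position lies on the responsible segment.

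For a position $z$ that is active in round $j$, let $U_j(z)$ be the largest score of an anchor at most $3r_j$ positions from $z$ on the same strand. The next lemma says that scores cannot rise quickly, even at positions about which a round has told us nothing.

**Lemma 6.** *Let $j_1<i\le j_0$. Every position $z$ on a continuing strand produced by round $i$ satisfies $U_{i-1}(z)\le4U_i(o(z))$. Moreover,*
$$\sum_{z\text{ fresh in round }i}U_{i-1}(z)\le4\Phi_i/b .$$

*Proof.* Let $y$ be an anchor of round $i-1$ at most $3r_{i-1}$ positions from $z$. If $y$ is an old end, it had the same score in round $i$, and this score is at most $U_i(o(z))$. If $y$ is a new end, its score is at most $4a(\sigma)$ for a jumping segment $\sigma$ that contains $o(y)$.

Otherwise $y$ minimizes $a_{i-1}$ in a window of $r_{i-1}$ positions. The origins of these positions form an interval that meets at most two windows of round $i$. The interval thus contains at most two anchors that are not ends, and it meets at most three segments. So at most $3r_{i-1}/10$ positions of the window are fresh. The window therefore contains a crowded position of some staying segment $\sigma$. By Lemma 4(c), the score of $y$ is at most $4a(\sigma)$.

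In the last two cases, $\sigma$ has a position within $4r_{i-1}$ of $o(z)$. Both anchors of $\sigma$ are then within $4r_{i-1}+2r_i\le3r_i$ of $o(z)$, so $a(\sigma)\le U_i(o(z))$. This proves the first claim.

For a fresh position $z$, it follows that $U_{i-1}(z)$ is at most 4 times the total score of the anchors within $3r_i$ positions of the responsible segment. The positions within $3r_i$ of a given anchor meet at most seven windows, and hence at most eight segments. The sum in question is therefore at most $4\cdot8\cdot(r_{i-1}/10)\cdot\Phi_i/r_i\le4\Phi_i/b$. □

**Lemma 7.** *We have $\displaystyle\sum_{j=j_1}^{j_0}2^{(j_0-j)/(2w^2)}\,\Phi_j\le12\,wA\,r_{j_0}$.*

*Proof.* An anchor that is not an end has score at most $\min(a_j(z),U_j(z))$ for each of the $r_j$ positions $z$ in its window. Hence
$$\Phi_j\le\sum_{\text{ends}}r_j\cdot\text{tag}\;+\sum_{z}\min\big(a_j(z),U_j(z)\big),$$
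where both sums range over the strands active in round $j$. We charge each term either to earlier rounds or to an initial account. We then bound the total charge received by a round $i$.

There are three kinds of ends.

1. The ends of a continuing strand are charged to the preceding round $i=j+1$. The old ends have total tag at most $\Phi_i/r_i$. Each jumping segment adds at most two ends, with tags at most $4a(\sigma)$. By (1), round $i$ receives at most $17\Phi_i/b$.

2. The ends of a strand that wakes up in round $j$ are charged to the round $i$ that created it. Here $r_j\le\rho_i/b$, and a jump creates at most $2r_i/\rho_i$ such strands. One jump thus accounts for at most $16r_ia(\sigma)/b$. By (1), round $i$ receives at most $32\Phi_i/b$.

3. In round $j_0$, the ends of the initial strand are charged to the initial account. They contribute $2Ar_{j_0}$.

For a position $z$ that is active in round $j$, we trace its history back through rounds $j+1,\dots,j+w$. One of the following cases holds.

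4. The position was fresh in one of these rounds. Let $i$ be the most recent such round. By Lemma 6, $U_j(z)\le4^wU_{i-1}(z)$, and we charge this amount to round $i$. For a given $i$ there are at most $w$ choices of $j$. By Lemma 6 again, round $i$ receives at most $4w4^w\Phi_i/b$.

5. The position was crowded in all $w$ of these rounds. We charge $a_j(z)/w$ to each of them. By Lemma 4(c), a crowded position of a staying segment $\sigma$ sends at most $10a(\sigma)/w$ in total to the round $i$ of that segment. A segment has at most $2r_i$ positions, so by (1) round $i$ receives at most $40\Phi_i/w$.

6. The position belonged to a sleeping strand, and round $j$ is among the first $w$ rounds since that strand woke up, counting the wake-up round. We charge $a_j(z)$ to the round $i$ that created the strand. By Lemma 4(d) and (1), round $i$ receives at most $80\Phi_i/w$.

7. The position belonged to the initial strand and $j>j_0-w$. We charge $a_j(z)$ to the initial account. These charges total at most $w(r_{j_0}+1)A\le2wAr_{j_0}$.

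Altogether round $i$ receives at most
$$\Big(\frac{120}{w}+\frac{49+4w4^w}{b}\Big)\Phi_i\le\frac{\Phi_i}4,$$
provided that $c$ is large enough. The initial account receives at most $3wAr_{j_0}$.

Now give round $j$ the weight $2^{(j_0-j)/(2w^2)}$, and let $S$ be the weighted sum in the statement. A charge from round $j$ goes to a round $i\le j+2w^2$, whose weight is at least half that of round $j$. The charges to the initial account come from rounds of weight at most 2. Therefore $S\le S/2+6wAr_{j_0}$. □

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Every connected network with $n$ nodes and unit link lengths has a design, made of simple paths, in which every pair of nodes has a route of stretch at most $1+\varepsilon$ with at most*
$$(\varepsilon^{-1}\log n)^{O(\log(1/\varepsilon))}$$
*transparent sections. The design and the routes can be found in polynomial time with high probability.*

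*Proof.* The case $n<4$ is trivial. A pair that takes part in no round has stretch 1 and at most $b^{T+2w^2}$ legs. Consider any other pair, at distance $D>r_{j_0}/b$.

Every strand that remains after round $j_1$ was produced by a round $i\le j_1+2w^2$. It is either a continuing strand of round $j_1$ or still asleep. Each segment of round $i$ contributes length at most $3r_i$ to the strands that this round produces, for a total of at most $3\Phi_i$. By Lemma 7 and the choice of $T$, the remaining strands have total length at most
$$3\cdot2^{\,1-T/(2w^2)}\cdot12\,wA\,bD\le\frac{\varepsilon D}{2\lambda}.$$
Replacing them by the walks of Lemma 2 adds at most $\varepsilon D/2$. Replacing settled blocks by tracks adds nothing. By Lemma 5, the final walk has length at most $(1+\varepsilon)D$.

Over all rounds the pair has at most $\sum_j\Phi_j/r_j\le12wAb^T$ segments. Each gives rise to at most $2b^{w+3}+2$ blocks and strands. The final walk therefore has $O(\lambda Ab^{T+w+3})$ legs.

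By Lemmas 2 and 5, the load is at most $\lambda+M\,2^{2a_1}\cdot2b^{w+3}=(b\log n)^{O(1)}$. Since $T=O(\log\log n+\log b)$, Lemma 1 gives routes with $(b\log n)^{O(\log b)}$ transparent sections. This is the stated bound.

There are $O(\log n)$ rounds and $O(n^2)$ walks, each of length $O(n)$, and every step takes polynomial time. Randomness is used only in Lemma 2. □

Any solution for $K$ demands costs at least $K$. Thus the bound of Theorem 2 is also an approximation ratio for the total number of transparent sections, for every set of demands.

### 3.5 A Lower Bound

The exponent in Theorem 2 grows like $\log(1/\varepsilon)$. For small $\varepsilon$ this is unavoidable.

**Theorem 3.** *For all integers $k\ge1$ and $\ell\ge2$, there is a connected network of node degree at most 3 with at most $(2\ell)^{2\cdot5^k}$ nodes, and a set of demands on it, with the following property. In every design, routes of stretch at most $1+1/(8k\ell)$ have at least $\ell^k/4$ conversions on average.*

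*Consequently, for large $n$ and $1/\log n\le\varepsilon\le1/(\log\log n)^2$,*
$$h(n,\varepsilon)=(\log n)^{\Theta(\log(1/\varepsilon))}.$$

## 4 Variations and Open Problems

**Link Lengths.** Suppose that the links have positive integer lengths with sum $W$. Then Theorem 2 holds with $W$ in place of $n$, in both the bound and the running time. To see this, subdivide the links into unit links and apply the theorem. If an original link is shared among several line systems, remove it from all of them and make it a line system by itself. A route through that link already had a conversion inside it, so the number of transparent sections at most doubles.

For polynomially bounded lengths the bound is therefore unchanged. We do not know whether the dependence on $W$ can be removed in general.

**Constant Stretch.** For fixed $\varepsilon$, the function $h(n,\varepsilon)$ lies between $\Omega(\log n)$ and $(\log n)^{O(\log(1/\varepsilon))}$. Theorem 3 does not show that the exponent of $\log n$ must depend on $\varepsilon$ in this range, and a bound of the form $f(\varepsilon)\log n$ remains possible. The constant in our exponent is very large, so even a small explicit exponent for stretch 2 would be of interest.

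## Appendix

**Proof of Theorem 1.** While some canonical path has at least $\sqrt n$ nodes outside the paths selected so far, select it. At most $\sqrt n$ paths are selected. Form line systems as in WIDE FIRST, scanning these paths in the order of selection.

Now take any canonical path $P$. The ends of its intersections with the selected paths cut it into at most $2\sqrt n+1$ pieces. A piece covered by a selected path lies in one line system. The interior nodes of the other pieces lie on no selected path, and $P$ has fewer than $\sqrt n$ such nodes. So $P$ has at most $3\sqrt n+1$ transparent sections.

For the lower bound, take a link $u_{x,y}v_{x,y}$ for all $1\le x,y\le m$. Join $v_{x,y}$ to $u_{x+1,y}$ and to $u_{x,y+1}$ whenever these nodes exist. Then $n=2m^2$ and the node degree is at most 3. Each row $y$ has a demand from $u_{1,y}$ to $v_{m,y}$, and each column $x$ has a demand from $u_{x,1}$ to $v_{x,m}$.

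Give $u_{x,y}$ height $2(x+y)$ and $v_{x,y}$ height $2(x+y)+1$. Every link changes the height by one, and a step upward never decreases a coordinate. Hence the only shortest route of each demand follows its own row or column.

For $x,y\ge2$, the link $u_{x,y}v_{x,y}$ is consecutive on a line system with at most one other link at $u_{x,y}$. So the demand of row $y$ or that of column $x$ has a conversion there. The $2m$ demands thus have at least $(m-1)^2$ conversions. □

**Proof of Lemma 2.** We use the following result [5, Definition 1.3 and Theorem 6.1].

**Theorem [Busch, Chen, Filtser, Hathcock, Hershkowitz and Rajaraman].** *For every connected network there are $\alpha,\tau=O(\log n)$, $\gamma=O(\log^2n)$ and partitions $\mathcal C_0,\mathcal C_1,\dots$ of $V$ with the following properties. The first partition consists of singletons, the last is $\{V\}$, and each coarsens the previous one. Every cluster of $\mathcal C_i$ induces a subgraph of diameter at most $\gamma^i$. Every ball of radius $\gamma^i/\alpha$ meets at most $\tau$ clusters of $\mathcal C_i$. The partitions can be computed in polynomial time with high probability.*

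Here $\alpha\ge1$ and $\gamma\ge2$. We use the levels up to the least $k$ with $\gamma^k\ge\alpha n$, repeating the last partition if necessary. Thus $k=O(\log n)$. A path of length at most $\gamma^j$ is covered by $3\alpha\gamma$ balls of radius $\gamma^{j-1}/\alpha$. It therefore meets at most $q=3\alpha\gamma\tau$ clusters of level $j-1$.

*Forests of clusters.* Fix a level $i$, and let $H$ be the simple graph obtained by contracting its clusters. We find $O(\log n)$ rooted spanning forests of $H$, each of depth at most $2\log n$, such that any two equal or adjacent vertices share a tree in one of them.

The method is ball growing [3]. Call an edge *uncovered* if its ends do not yet share a tree. Grow a ball around any vertex until the uncovered edges that leave it are no more numerous than those inside it. Each increase of the radius more than doubles the number inside, so the radius is at most $2\log n$. Take a breadth-first tree of the ball, delete the ball, and continue in the rest of $H$. The resulting forest covers at least half of the uncovered edges. We repeat until none is left.

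*Forests of nodes.* We refine each of these forests to a rooted spanning forest $F$ of $G$, working down from level $i$. Every cluster $C$ receives an *exit* $p(C)\in C$. Unless $p(C)$ is a root, it also receives an *exit link* that leaves $C$ from $p(C)$.

At level $i$, a non-root cluster chooses any link to its parent, and a root cluster chooses any of its nodes as its exit. Given a cluster $C$ of level $j\ge1$, contract the clusters of level $j-1$ inside $G[C]$. Take a breadth-first tree rooted at the subcluster that contains $p(C)$. This subcluster inherits the exit and exit link of $C$, and every other subcluster chooses a link to its parent. The exit links at level 0 form $F$.

From any node of $C$, the path in $F$ toward the root passes through at most $q$ subclusters of $C$ and reaches $p(C)$. It then either ends or leaves $C$ for good.

*Tracks.* Direct $F$ toward its roots. Among the links of $F$ that enter a cluster $C$ of level $j\ge1$, call *main* one whose tail has the largest subtree. Let $P_C$ be a shortest path in $G[C]$ from the head of the main link to $p(C)$.

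If $\gamma^j<2\alpha$, we use the links of $P_C$ as legs. Otherwise we cut $P_C$ into at most $5\alpha$ pieces of length at most $\rho=\lfloor\gamma^j/(2\alpha)\rfloor$, and replace each piece by the canonical path between its ends. If such a track meets $B(v,\rho)$, then $C$ meets $B(v,\gamma^j/\alpha)$. The tracks for level $j$ therefore form a layer of width $\rho$ and density at most $5\alpha\tau$.

In both cases, $C$ can be crossed from its main link to its exit with at most $5\alpha$ legs and length at most $\gamma^j$. Summing over $i$, the forests and $j$, the load is polylogarithmic.

*Walks to a root.* Consider the path in $F$ from a node $x$ to its root. Call a cluster of level at least 1 *open* if the path starts in it or enters it by a link that is not main. In the latter case, the subtree at the exit is at least twice as large as the subtree at the tail of the entering link. So each level has at most $1+\log n$ open clusters.

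We follow the path through its clusters of level $i$. A cluster that is not open is a single node or is crossed as above. An open cluster is handled recursively through its subclusters on the path. At each level we handle $O(q\log n)$ clusters. The resulting walk has $O(k\alpha q\log n)$ legs and length $O(\gamma^iq\log n)$.

*Walks between pairs.* Given $x\ne y$, take the least $i$ with $\gamma^i\ge\alpha\,d(x,y)$. Then $\gamma^i\le\alpha\gamma\,d(x,y)$, and a shortest path from $x$ to $y$ meets at most $\tau$ clusters of level $i$. Hence there are nodes $x=x_0,\dots,x_m=y$ with $m\le\tau$ such that consecutive nodes lie in equal or adjacent clusters.

Two consecutive nodes have a common root in one of the forests $F$ for level $i$. We join them through that root. The concatenation of these walks has polylogarithmically many legs, and its length is $d(x,y)$ times a polylogarithmic factor. □

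**Proof of Theorem 3.** We build graphs $G_j$, each with $p_j$ distinguished paths of length $D_j$ that we call *wires*. The wires cover the graph, and their ends are distinct nodes of degree 1. Nodes have heights, every link changes the height by one, and every wire climbs from height 0 to height $D_j$.

The graph $G_0$ consists of two wires $s_1uvt_1$ and $s_2uvt_2$, which share the link $uv$. Thus $p_0=2$ and $D_0=3$.

To build $G_j$, let $p=p_{j-1}$ and $q=\ell p^2$, and put $\mathbf v_i=(i,i^2)\in\mathbb Z_q^2$ for $1\le i\le p$. Take a copy $(t,z)$ of $G_{j-1}$ for each $1\le t\le\ell$ and $z\in\mathbb Z_q^2$. For $t<\ell$ and each $i$, join the top of wire $i$ in copy $(t,z)$ to the bottom of wire $i$ in copy $(t+1,z+\mathbf v_i)$. The joining path has $\ell^j$ links, and we call it a *spacer*. Shift the heights of the copies so that every spacer climbs.

The spacers chain the old wires into $p_j=pq^2=\ell^2p^5$ new wires. Their length is $D_j=\ell D_{j-1}+(\ell-1)\ell^j$. It follows that
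$$D_k=(3+k(\ell-1))\,\ell^k\le2k\ell^{k+1},\qquad \ell p_k\le(2\ell)^{5^k}.$$
So $G_k$ has at most $p_k(D_k+1)\le(2\ell)^{2\cdot5^k}$ nodes, and its node degree is at most 3. Our network is any connected component of $G_k$, with one demand between the ends of each wire.

Fix a design. For a wire $P$ in a copy of $G_j$, let $\mu(P)$ be the number of copies of $G_0$ at whose node $u$ the wire has a conversion. We claim that every route $R$ inside this copy of $G_j$ between the ends of $P$ satisfies
$$\text{conversions}(R)+|R|-D_j\ge\mu(P). \tag{2}$$
For $j=0$ the only such route is $P$. For $j\ge1$, suppose first that $R$ descends one of the spacers added in the construction of $G_j$. Then $|R|\ge D_j+2\ell^j$. Since $P$ passes through only $\ell^j$ copies of $G_0$, (2) holds.

Otherwise $R$ uses exactly $\ell-1$ of these spacers, with indices $i_1,\dots,i_{\ell-1}$. Let $i$ be the index of the spacers of $P$. Then $\sum_t\mathbf v_{i_t}=(\ell-1)\mathbf v_i$ in $\mathbb Z_q^2$. The coordinates on both sides are less than $q$, so the equality holds over the integers. This gives $\sum_t(i_t-i)^2=0$. Hence $R$ uses the same spacers as $P$. Summing the inductive hypothesis over the $\ell$ copies of $G_{j-1}$ that it visits proves (2).

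Each wire of $G_k$ passes through $\ell^k$ copies of $G_0$. Each copy lies on two wires, and at least one of them has a conversion at its node $u$. So the average of $\mu$ over the demands is at least $\ell^k/2$. A route of stretch at most $1+1/(8k\ell)$ has $|R|-D_k\le\ell^k/4$. By (2), the average number of conversions is at least $\ell^k/4$.

Finally, let $1/\log n\le\varepsilon\le1/(\log\log n)^2$. Take $k=\lfloor\frac12\log_5\log n\rfloor$ and $\ell=\lfloor1/(8k\varepsilon)\rfloor$. Since $8k\le2\log\log n\le2\varepsilon^{-1/2}$, for large $n$ we have $\varepsilon^{-1/3}\le\ell\le\log n$. The network has at most $(2\log n)^{2\sqrt{\log n}}\le n$ nodes, and $\ell^k/4=(\log n)^{\Omega(\log(1/\varepsilon))}$. The matching upper bound is Theorem 2, because $\varepsilon^{-1}\le\log n$. □
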